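# The Critical Markov Order for Deterministic Universal Prediction with Limited Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Ziv (2002) asked how well the next letter of an unknown Markov source can be guessed when the training length $N$ is only polynomial in the order $K$. He proposed a deterministic predictor for orders up to about $N^{1/3}$. We determine how large the order can be.

Consider stationary sources over $A$ letters whose transition probabilities are at least $\delta$, with $\delta$ bounded away from $1/A$. Let $h(\delta)$ be the least entropy, to base $A$, of such a transition law. The critical order is $Nh(\delta)$ if $N\delta\to\infty$, and $\log_A N$ if $N\delta\to0$. Below it by any fixed factor, every randomized predictor can be replaced by a deterministic one with uniformly vanishing excess error. Above it by any fixed factor, every deterministic predictor is worse than blind guessing on some source in the class. No bound on the mixing time is assumed.

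For fixed $\delta$, an explicit algorithm reaches the critical order to within $O(\sqrt N\log^2N)$. With $O(N)$ additional operations, it reproduces to within $4/N$ the error of any randomized predictor that reads the last $\lfloor Nh(\delta)\rfloor$ letters.

## 1 Introduction

A stationary source $P$ emits letters from $\mathbf A=\{0,\dots,A-1\}$, where $A\ge2$ is fixed. Letters are added modulo $A$, and $\log$ is to base $A$. We observe $X_1^N=X_1,\dots,X_N$ and must guess $X_{N+1}$.

A *deterministic* predictor is a function $f:\mathbf A^N\to\mathbf A$. A *randomized* predictor draws its guess from a law $q(\cdot\mid X_1^N)$. Their errors are

$$e_P(f)=\Pr[f(X_1^N)\ne X_{N+1}],\qquad e_P(q)=1-E\,q(X_{N+1}\mid X_1^N).$$

For $0<\delta<1/A$, let $\mathcal M(K,\delta)$ be the class of stationary Markov sources of order at most $K$ whose transition probabilities are all at least $\delta$. Put

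$$\nu(0)=1-(A-1)\delta,\qquad \nu(a)=\delta\quad(a\ne0),\qquad h=h(\delta)=-\sum_a\nu(a)\log\nu(a),$$

with $h(0)=0$. Every admissible transition law is a mixture of translates of $\nu$, so its entropy is at least $h$.

When $N\ll A^K$, the error of a predictor that knows the source is out of reach. Ziv [1] therefore compares with a predictor that knows the source but sees only a matched suffix. For a window $\hat N<N$, his two benchmarks are as follows.

- $P^{\rm own}(\hat N)$ is the least error given the longest suffix of $X_1^N$ that has an earlier occurrence within the last $\hat N$ letters.
- $P^{\rm ind}(\hat N)$ is the least error given an independent realization $Y_1^{\hat N}$, the longest suffix of $X_1^N$ occurring in it, and the letter preceding that suffix.

Both are at most $1-1/A$. The predictors of [1] are deterministic. Its main theorem is stated for $K$ up to about $N^{1/3}$, over a class described as containing all sources with positive transition probabilities. (A correction appeared in 2004. Our comparisons refer to the 2002 text.)

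For randomized predictors the order plays no role in comparisons of this kind, since one can compete with context trees on every individual sequence [3], [4]. For deterministic predictors it must play a role, because a source of order $N$ can compute the guess and contradict it [2]. We therefore study

$$\Delta(N,K,\delta)=\sup_q\ \min_f\ \sup_{P\in\mathcal M(K,\delta)}\big[e_P(f)-e_P(q)\big]. \tag{1}$$

This quantity is nonnegative, since the class contains the uniform memoryless source. When it vanishes, any benchmark attainable by a randomized predictor is attainable by a deterministic one. We locate the order at which it stops vanishing, and show that beyond that order neither of Ziv's benchmarks can be attained deterministically.

Deterministic predictors have been analyzed for fixed Markov order [5], and are consistent for each fixed stationary source [6]. These results are not uniform over sources whose order is a power of $N$. Mixing arguments cannot supply such uniformity, since mixing times in $\mathcal M(K,\delta)$ may be exponential in $K$; see, for example, [8].

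Our direct results borrow from randomness extraction. Blum's method [9] waits for states to recur, which may take time exponential in $K$. Positivity alone does not permit extraction [10]. Conditioning on a state to obtain two independent sources is due to Koenig and Maurer [13] and to Kamp, Rao, Vadhan and Zuckerman [14], the closest earlier work on this side. We also use the flat-source argument of Chor and Goldreich [12]. Our algorithm builds on Vazirani's inner product [11].

The converse is the main difficulty. A machine with $A^K$ hidden states can store whatever it likes. A Markov source has no memory except its own noisy output, and it must use that same output to contradict the predictor. We show that it nevertheless attains the threshold suggested by counting states. In the nearly noiseless case we use the familiar fact that a word without repeated $K$-blocks is produced by a deterministic source of order $K$ [15]. Related constructions occur in games with bounded recall [16].

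## 2 Main Results

Split the training sequence as $X_1^N=(L,M,R)$, with lengths $n\ge1$, $K$ and $m\ge1$. The first result needs no positivity assumption.

**Lemma 1.** *Fix this splitting and an integer $k\ge0$. For every randomized predictor $q$ there is a deterministic predictor $f$ such that, for every stationary Markov source of order at most $K$,*

$$|e_P(f)-e_P(q)|\le\Pr\big[P(L\mid M)>A^{-k}\big]+\Pr\big[P(R\mid M)>A^{-k}\big]+\sqrt{3NA^{-k}\ln A}. \tag{2}$$

Now let $N\to\infty$, with $K=K_N$ and $\delta=\delta_N\to\delta_0\in[0,1/A)$. Assume that $N\delta\to\infty$ or $N\delta\to0$, and define

$$K^*=\begin{cases}Nh(\delta),&N\delta\to\infty,\\ \log N,&N\delta\to0.\end{cases}$$

**Theorem 1.** *Under these assumptions, suppose that $K/K^*\to\lambda\in[0,\infty]$.*

1. *If $\lambda<1$, then $\Delta(N,K,\delta)\to0$.*

2. *If $\lambda>1$, then*
$$\liminf_{N\to\infty}\ \min_f\sup_{P\in\mathcal M(K,\delta)}e_P(f)\ \ge\ 1-\frac1A+\Big(\frac1A-\delta_0\Big)\big(1-\lambda^{-1/2}\big)^2. \tag{3}$$
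*In particular, $\liminf\Delta(N,K,\delta)>0$.*

3. *If $N\delta\to\infty$, $1\le\lambda<\infty$ and $\lambda h(\delta_0)<1$, then $\limsup\Delta(N,K,\delta)\le1-1/\lambda$.*

Both statements are proved in the Appendix.

**Discussion:**

1. For fixed $\delta$, the critical training length is $N=K/h(\delta)$. At that length, the least possible entropy of the training sequence equals the memory of the source. When $N\delta\to\infty$, the three parts together show that $\Delta\to0$ if and only if $\lambda\le1$.

2. Polynomial relations between $N$ and $K$ arise when $\delta$ tends to zero, since then $h(\delta)\sim(A-1)\delta\log(1/\delta)$. The order $N^{1/3}$ is critical when
$$\delta\sim\frac{3}{2(A-1)}\cdot\frac{N^{-2/3}}{\log N}.$$

3. Positivity without a lower bound is not enough. If $K/\log N\to\infty$, every deterministic predictor has error $1-o(1)$ on some source of order $K$ with positive transition probabilities. Thus no choice of algorithm makes the guarantee of [1] uniform over all such sources.

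## 3 A Deterministic Universal Prediction Algorithm

Lemma 1 is an existence statement. For fixed $\delta$, the following algorithm reaches the same threshold explicitly. It does not need to know $K$.

Let $q$ be a randomized predictor that reads only the last $\lfloor hN\rfloor$ letters. Put

$$n=N-\lfloor hN\rfloor,\qquad m=\Big\lceil\sqrt{N\lceil\log_2A\rceil}\,\Big\rceil,\qquad d=\lceil\log_2N\rceil.$$

1. Write each letter of $X_1^n$ with $\lceil\log_2A\rceil$ bits. Arrange these bits in an $m\times m$ matrix $\mathsf L$, padding with zeros.

2. Replace each of the last $(d+1)m$ letters by the indicator that it is nonzero. Cut the result, in time order, into vectors $u,v_1,\dots,v_d$ of length $m$.

3. Compute $U_i=u^{\mathsf T}\mathsf L\,v_i\pmod2$ for $1\le i\le d$.

4. Predict the smallest letter $a$ such that $\sum_{b\le a}q(b\mid X_{n+1}^N)>\sum_iU_i2^{-i}$.

Denote this predictor by $f_q$.

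**Theorem 2.** *For fixed $A$ and $0<\delta<1/A$ there is a constant $c$ with the following property. If $N\ge2$ and*

$$0\le K\le hN-c\sqrt N\ln^2N, \tag{4}$$

*then $|e_P(f_q)-e_P(q)|\le4/N$ for every $P\in\mathcal M(K,\delta)$ and every $q$ that reads only the last $\lfloor hN\rfloor$ letters.*

**Corollary 1.** *Fix $\delta\in(0,1/A)$ and $\varepsilon\in(0,h)$. Under (4), each of the following errors is attained by a deterministic predictor, uniformly over $\mathcal M(K,\delta)$:*

$$P^{\rm ind}(\hat N)+o(1)\ \text{ if }\hat N=o(N/\log N),\qquad P^{\rm own}(\hat N)+o(1)\ \text{ if }\hat N\le N^{h-\varepsilon}.$$

*If instead $K\ge(h+\varepsilon)N$, no deterministic predictor attains either bound uniformly, for any choice of $\hat N$.*

**Discussion:**

1. Since $u^{\mathsf T}\mathsf L$ is computed once, steps 1–3 take $O(N)$ bit operations. Step 4 evaluates $q$ once.

2. The source cannot remember all of $\mathsf L$. It could remember a few bits about $\mathsf L$ chosen in advance, but the bits actually used are selected by noise that arrives later.

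3. The randomized predictors used for Corollary 1 are standard. The new content is the range of orders for which they can be made deterministic. The windows $\hat N$ in the corollary are shorter than the window proportional to $N$ considered in [1].

The proofs are in the Appendix.

## Appendix

**Lemma A1.** *Let $P\in\mathcal M(K,\delta)$, and let $V$ be a block of $j$ consecutive letters. If $V'$ is a possibly empty block immediately preceding $V$, then for $0<\gamma<1$,*

$$\Pr[-\log P(V\mid V')\le(1-\gamma)jh]\le e^{-\gamma^2j\delta/2}. \tag{5}$$

*For a block $V'$ in any position, and any $k\ge0$,*

$$\Pr[-\log P(V\mid V')>j+k]\le A^{-k}. \tag{6}$$

**Proof.** By the chain rule, $-\log P(V\mid V')$ is a sum of $j$ terms $a_t\in[0,B]$, where $B=\log(1/\delta)$. Given the earlier letters of $V'V$, each term has mean at least $h$. Convexity gives

$$E[e^{-\gamma a_t/B}\mid\text{earlier letters}]\le1-(1-e^{-\gamma})h/B\le e^{-(\gamma-\gamma^2/2)h/B}.$$

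Markov's inequality bounds the left side of (5) by $e^{-\gamma^2jh/(2B)}$, and $h\ge\delta B$. For (6), sum over the at most $A^j$ words of conditional probability below $A^{-j-k}$. ∎

### Proof of Lemma 1

Put $J=A^k$ and $\tau=\sqrt{3N\ln A/J}$. Draw the values $f(x)$ independently from $q(\cdot\mid x)$, and set

$$\xi(x,a)=\mathbf 1\{f(x)=a\}-q(a\mid x).$$

Consider a middle word $w$, sets $\mathcal L$ and $\mathcal R$ of at most $J$ left and right words, and a labeling $a:\mathcal R\to\mathbf A$. There are at most $A^K(A^n+1)^J(A^{m+1}+1)^J\le A^{4NJ}$ such choices. For each, Hoeffding's inequality shows that

$$\Big|J^{-2}\sum_{l\in\mathcal L,\ r\in\mathcal R}\xi(lwr,a(r))\Big|\le\tau \tag{7}$$

fails with probability at most $2e^{-2\tau^2J^2}=2A^{-6NJ}$. Hence some $f$ satisfies all the inequalities (7). Fix it.

We have $e_P(q)-e_P(f)=E\,\xi(X_1^N,X_{N+1})$ and $|\xi|\le1$. The two events in (2) contribute at most their probabilities. Given $M=w$, the block $L$ is independent of $(R,X_{N+1})$. The remaining conditional contribution is therefore

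$$\sum_{l,r,a}\mu(l)\,\mu'(r)\,P(a\mid wr)\,\xi(lwr,a), \tag{8}$$

where $\mu$ and $\mu'$ are the conditional laws of $L$ and $R$ with all atoms larger than $1/J$ removed.

The vertices of the polytope $\{0\le\mu\le1/J,\ \sum\mu\le1\}$ are the vectors $\mathbf 1_{\mathcal L}/J$ with $|\mathcal L|\le J$, and likewise for $\mu'$. The kernel $P(a\mid wr)$ is a mixture of labelings. So (8) is an average of the sums in (7), and its absolute value is at most $\tau$. ∎

### Proof of Theorem 1 (part 1)

*The case $N\delta\to\infty$.* First,

$$Nh/\log N\to\infty. \tag{9}$$

Indeed, $Nh\ge N\delta\log(1/\delta)$. This is at least $\sqrt N$ if $\delta\ge N^{-1/2}$, and at least $\frac12N\delta\log N$ otherwise.

Choose $\gamma\in(0,1)$ with $(1-\gamma)^2>\lambda$. Apply Lemma 1 with $m=\lceil\gamma N\rceil$ and $k=\lceil2\log N\rceil$. The last term of (2) vanishes, and so does the second, by (5) and (9).

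By (5) and (6), with probability tending to one,

$$-\log P(L\mid M)=-\log P(L,M)+\log P(M)\ge(1-\gamma)(N-m)h-K-k>k.$$

Hence the first term vanishes too. All these estimates are uniform in $P$.

*The case $N\delta\to0$.* Predict the letter that most often followed the current $K$-letter context in the training sequence.

The letters following successive occurrences of a context can be generated as an i.i.d. list. Put $j_0=\lceil\ln^2N\rceil$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$, every list has empirical frequencies within $(\ln N)^{-1/4}$ of their means at every length between $j_0$ and $N$.

Let $p_t$ be the probability that the context ending at time $t$ has fewer than $j_0$ earlier occurrences in $X_1^t$. Stationarity makes $p_t$ nonincreasing, and counting gives $\sum_{t=K}^Np_t\le j_0A^K$. Since $\lambda<1$, it follows that $p_N\to0$.

The majority rule is thus uniformly within $o(1)$ of the optimal predictor for the known source, which no $q$ can beat. ∎

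### Proof of Theorem 1 (part 2)

We build a process with hidden state whose next intended letter can be read from its last $K$ outputs. The following lemma then turns it into a Markov source.

**Lemma A2.** *Let $1\le K\le N$, let $(C_t,Z_t)$ be stationary, and put $X_t=C_t+Z_t$. Suppose that $Z_t$ has law $\nu$ and is independent of $(C_s)_{s\le t}$ and $(Z_s)_{s<t}$ jointly. Suppose also that some function $\phi$ satisfies*

$$\Pr[\phi(X_{t-K}^{t-1})\ne C_t]\le\epsilon.$$

*Then the law of $X_1^{N+1}$ is within total variation $2N\epsilon$ of its law under some $P\in\mathcal M(K,\delta)$.*

**Proof.** Let $P$ be the stationary Markov source of order $K$ with the same $(K+1)$-letter marginal as $X$. Its transition law at $w$ is $E[\nu(\cdot-C_t)\mid X_{t-K}^{t-1}=w]$, so $P\in\mathcal M(K,\delta)$.

Let $P'$ start with the same $K$-letter marginal and then use the transitions $\nu(\cdot-\phi(w))$. Driving $P'$ and $X$ by the same noise shows that their distance is at most $N\epsilon$.

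Under the stationary $K$-letter marginal, the mean distance between the transition laws of $P$ and $P'$ is at most $\epsilon$. Coupling step by step bounds the distance between $P$ and $P'$ by $N\epsilon$ as well. ∎

Fix a predictor $f$. If $K\ge N$, the stationary source $X_t=f(X_{t-N}^{t-1})+1+Z_t$ gives error $1-\delta$, which suffices. So assume $K<N$. The classes increase with $K$, so we may also assume $\lambda<\infty$. Throughout, $(Z_t)$ is i.i.d. with law $\nu$, and the *weight* of a word is its number of nonzero letters.

*The case $N\delta\to\infty$.* Fix $1<\rho<\sqrt\lambda$, and put $T=\lceil\rho N\rceil$ and $\theta=1-1/\rho$. Then $Th/K\to\rho/\lambda<1/\rho$. Choose $\kappa<1/\rho$ and $\gamma\in(0,1)$ such that

$$(1+\gamma)\rho/\lambda<(1-\gamma)\kappa,\qquad(1+\gamma)\delta_0<1/A. \tag{10}$$

We use the standard bound $A^{jh(\delta')}$, valid for $\delta'<1/A$, on the number of words of length $j$ and weight at most $(A-1)\delta'j$. By concavity, $h((1+\gamma)\delta)\le(1+\gamma)h$.

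**Step 1: the process.** Divide time into frames of length $T$, colored alternately with two colors. Shift this pattern uniformly at random. The state $S_t$ consists of:

- the color of the current frame;
- the *depth* $j\in\{0,\dots,T-1\}$, which is the number of letters already emitted in the frame;
- the $j$ noise letters drawn so far in the frame.

If the weight of this noise word exceeds $(1+\gamma)(A-1)\delta T$, replace the word by a single overflow symbol until the frame ends. States without overflow are *live*.

The next state is a function of $(S_t,Z_t)$. By (9), the number of states is at most

$$2T\big(A^{(1+\gamma)Th}+1\big)=A^{((1+\gamma)\rho/\lambda+o(1))K}. \tag{11}$$

By Chernoff's bound, a frame overflows with probability at most $e^{-\gamma^2T\delta/3}=o(1)$.

A live state of depth $j\ge N$ is an *attack state* if $\lfloor\theta(j+1)\rfloor>\lfloor\theta j\rfloor$. All other states are *free*. The output is

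$$X_t=\chi(S_t)+Z_t,$$

where the table $\chi$ is drawn once, independently of the noise and the shift. At free states, its values are independent and uniform.

At attack states, $\chi$ is defined by induction on depth. A live state $s$, together with the table at smaller depths of the same color, determines all letters emitted so far in its frame. Apply $f$ to the last $N$ of them and add $1$ to obtain $\chi(s)$.

**Step 2: its prediction error.** At an attack state, $f$ errs with probability $1-\delta$.

At a free state, condition on the noise and the shift. The preceding $N$ letters involve only states of the other color, or of the same color and smaller depth. So $\chi(S_t)$ is uniform and independent of those letters. Averaged over $\chi$, the error is therefore

$$1-\frac1A+\Big(\frac1A-\delta\Big)\Pr[S_t\text{ is an attack state}]. \tag{12}$$

The last probability tends to $\theta(1-1/\rho)=(1-1/\rho)^2$.

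**Step 3: a decoder.** A *route* of length $j$ consists of an initial state and $j$ noise letters, such that the $j$ states at which these letters are applied lie in one frame. Given $\chi$, a route emits a word of length $j$.

Put $K_1=\lfloor\gamma K\rfloor$ and $K_2=K-K_1$. We choose families $\mathcal F_i$ of routes of length $K_i$, not depending on $\chi$, with two properties.

- (a) $|\mathcal F_i|\le A^{\kappa K_i}$.
- (b) Given the shift, consider an interval of length $K_i$ inside a frame, beginning at depth zero if $i=1$. The true route on this interval belongs to $\mathcal F_i$ except with probability $e^{-\Omega(K)}$.

If $\delta_0>0$, let $\mathcal F_1$ consist of the routes from depth zero with noise weight at most $(1+\gamma)(A-1)\delta K_1$. There are at most $2A^{(1+\gamma)hK_1}$ of them, and $h\le Th/K$. Let $\mathcal F_2$ consist of the routes whose last state is live. Such a route is determined by its last state and last noise letter. Now (a) follows from (10) and (11), and (b) from Chernoff's bound.

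If $\delta_0=0$, fix a small $\delta_1>0$. Let $\mathcal F_i$ consist of the routes with noise weight at most $(A-1)\delta_1K_i$, starting at depth zero when $i=1$. Each initial state contributes at most $A^{h(\delta_1)K_i}$ routes. For small enough $\delta_1$, (a) follows from (10) and (11). Hoeffding's inequality gives (b).

The decoder knows $\chi$ and sees $X_{t-K}^{t-1}$. It looks for a subinterval and a route in $\mathcal F_1\cup\mathcal F_2$ that emits the letters observed there. From the route's last state it runs forward to time $t$, recovering each noise letter as output minus table value. It returns $\chi$ of the resulting state. If it finds no route, it returns $0$.

A true route is available except with probability $e^{-\Omega(K)}$. Indeed, either the first $K_2$ observed letters lie in one frame, or a frame starts among them and its first $K_1$ letters are all observed.

**Step 4: false routes.** Suppose a route emits the observed letters on an interval $I$, but its last state is wrong. Then all its states are wrong, since equal states and equal outputs give equal next states.

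Condition on the noise and the shift. Fix $I$ and a route $(s'_i,z'_i)_{i\in I}$ with $s'_i\ne S_i$ for all $i\in I$. We bound the probability, over $\chi$, that

$$\chi(s'_i)+z'_i=\chi(S_i)+Z_i\qquad\text{for all }i\in I. \tag{13}$$

Order all states by listing the route's color first, and within each color by increasing depth. The value at each attack state is determined by earlier values. Call the later of $s'_i$ and $S_i$ the *pivot* of equation $i$.

Since $|I|<T$, the color of the true state divides $I$ into at most two intervals. Where the colors of $s'_i$ and $S_i$ differ, the pivot is $S_i$. Where they agree, the pivot has the larger of the two depths. On each interval, the pivot's depth thus increases by one per step. Pivots from different intervals have different colors.

The pivots are therefore distinct, and at most $\theta|I|+2$ of them are attack states. Reveal the table in the chosen order. When a free pivot is revealed, everything else in its equation is already known, so that equation holds with conditional probability $1/A$. Hence (13) has probability at most $A^{2-|I|/\rho}$.

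By (a), the probability that any false route fits is at most

$$\sum_{i=1}^2K\,A^{2-(1/\rho-\kappa)K_i}=e^{-\Omega(K)}.$$

**Step 5: conclusion.** Averaged over $\chi$, the decoder errs with probability $e^{-\Omega(K)}$, which is $o(1/N)$ by (9). Apply Lemma A2 to each table, with $C_t=\chi(S_t)$. The resulting sources lie in $\mathcal M(K,\delta)$, and the average error of $f$ on them is at least (12) minus $o(1)$. All estimates are uniform in $f$. Letting $\rho\uparrow\sqrt\lambda$ proves (3).

*The case $N\delta\to0$.* Fix $0<\theta<1-1/\lambda$ and $\gamma>0$, and put $T=NK^2$. Generate a word $y_1^T$ as follows. If $t>N$ and $\lfloor\theta(t+1)\rfloor>\lfloor\theta t\rfloor$, set $y_t=f(y_{t-N}^{t-1})+1$. Otherwise draw $y_t$ uniformly.

Let $B_t$ be the event that the $K$-block ending at $t$ is within Hamming distance $2$ of an earlier $K$-block. Given $y_1^{t-K}$, the displacement and the difference between the two blocks determine the later block, even if they overlap. Hence

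$$\Pr[B_t\mid y_1^{t-K}]\le p:=T(AK)^2A^{1-(1-\theta)K}=N^{-\Omega(1)}.$$

We use a standard recursion of local-lemma type; compare [19]. Let $w_t$ be the probability that no $B_s$ with $s\le t$ occurs. Then $w_t=1$ for $t\le K$, and $w_t\ge w_{t-1}-pw_{t-K}$ thereafter.

Once $4pK\le1$, induction gives $w_t\ge(1-2p)w_{t-1}$, because the earlier inequalities imply $w_{t-K}\le2w_{t-1}$. So $w_T\ge e^{-o(T)}$.

At the uniformly drawn positions, the successes of $f$ are independent, each with probability $1/A$. At the other positions $f$ fails. Its number of successes exceeds $((1-\theta)/A+\gamma)T$ with probability $e^{-\Omega(T)}$. Hence some word $y$ has at most this many successes and avoids every $B_t$.

Let $(C_t)$ be the periodic repetition of this word, with a uniform shift, and put $X_t=C_t+Z_t$. Decode by finding a $K$-block of $y_1^T$ within distance $1$ of the observed block, and returning the next letter of the periodic word. Such a block is unique if it exists. The decoding error is at most

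$$K/T+(KA\delta)^2=o(1/N).$$

With probability $1-o(1)$, the word $X_1^{N+1}$ contains neither noise nor a boundary between periods. Lemma A2 therefore gives a source on which $f$ has error at least $1-(1-\theta)/A-\gamma-o(1)$.

Letting $\gamma\downarrow0$ and $\theta\uparrow1-1/\lambda$ gives the bound $1-1/(A\lambda)$, which implies (3).

In both cases, taking $q$ uniform in (1) gives $\liminf\Delta>0$. ∎

### Proof of Theorem 1 (part 3)

Put $h_0=h(\delta_0)$ and $\alpha=\lambda h_0=\lim K/N$. Fix $0<\gamma<1-\alpha$, and use Lemma 1 with $m=\lceil\gamma N\rceil$ and $k=\lceil2\log N\rceil$. Then $n/N\to1-\gamma-\alpha$. As in part 1, only the first term of (2) needs attention. Call it $\beta$.

For $s<t$, let

$$b(s,t)=-\log P(X_{s+1}^t\mid X_{t+1}^{t+K}).$$

This quantity is nonnegative, and the Markov property makes it additive over adjacent intervals. Also $\beta=\Pr[b(0,n)<k]$.

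Fix integers $G>J\ge2$, and consider $G$ consecutive cells of length $g=\lfloor n/J\rfloor$. Call a cell *quiet* if its $b$-value is below $k$. Let $Q$ count the positions at which $J$ consecutive quiet cells begin. Stationarity gives

$$(G-J+1)\beta\le EQ.$$

Apply (5) with deviation parameter $(N\delta)^{-1/4}$, together with (6) and (9). With probability tending to one, every union of $D$ consecutive cells satisfies

$$(Dg+K)h-K-o(Nh)\ \le\ b\ \le\ Dg+k. \tag{14}$$

Work on this event. A run of $D$ quiet cells has $b\le Dk=o(Nh)$. The lower bound in (14) then gives $D\le D^*+o(1)$, where

$$D^*=\frac{J\lambda(1-h_0)}{1-\gamma-\alpha}\ge J.$$

A maximal run of this length contributes to $Q$ at most

$$(D-J+1)_+\le D\big(1-(J-1)/D^*\big)+o(1).$$

Next use the lower bound in (14) for all $G$ cells together, and the upper bound for each cell that is not quiet. It follows that at most $G(1-h_0)+K/g+o(1)$ cells are quiet. The ratio $K/g$ is bounded independently of $G$.

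Letting $N\to\infty$, then $G\to\infty$, and then $J\to\infty$ gives, uniformly in $P$,

$$\limsup\beta\le1-h_0-\frac{1-\gamma-\alpha}{\lambda}=1-\frac{1-\gamma}{\lambda}.$$

Finally let $\gamma\downarrow0$. ∎

### Proof of Theorem 2

**Lemma A3.** *Suppose that each bit of a random vector $V\in\mathbb F_2^j$, given the earlier bits, takes either value with probability at least $\delta$. Then for $p\ge2$,*

$$\sum_{y\in\mathbb F_2^j}\big|E(-1)^{y\cdot V}\big|^p\le\big(1+(1-2\delta)^p\big)^j. \tag{15}$$

*Moreover, $V$ lies in any given subspace of codimension at least $r$ with probability at most $(1-\delta)^r$.*

**Proof.** Hanner's inequality [17] states that, for $p\ge2$,

$$\|g_0+g_1\|_p^p+\|g_0-g_1\|_p^p\le(\|g_0\|_p+\|g_1\|_p)^p+\big|\|g_0\|_p-\|g_1\|_p\big|^p.$$

Its right side is nondecreasing in each norm. Write $V=(V_1,V')$ and $p_b=\Pr[V_1=b]$, and take

$$g_b(y')=p_b\,E[(-1)^{y'\cdot V'}\mid V_1=b].$$

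The left side of Hanner's inequality is then the sum in (15). By induction on $j$, we have $\|g_b\|_p\le p_bB$, where $B^p=(1+(1-2\delta)^p)^{j-1}$. Since $|p_0-p_1|\le1-2\delta$, (15) follows.

For the last assertion, Gaussian elimination expresses $r$ distinct coordinates of the subspace as functions of earlier coordinates. Each such equation holds with conditional probability at most $1-\delta$. ∎

Put

$$p=2+\frac{\ln N}{2\delta},\qquad r=\Big\lceil\frac{3p\ln N+2}{\delta}\Big\rceil,\qquad W=X_{n+1}^{n+K}.$$

Both $rm$ and $(d+1)m$ are $O(\sqrt N\ln^2N)$. For large $c$, condition (4) forces $N$ to be large and places $u$ and $v=(v_1,\dots,v_d)$ after $W$. Given $W$, the matrix $\mathsf L$ is independent of $X_{n+K+1}^{N+1}$.

Apply (5) to $X_1^{n+K}$ with $\gamma=\sqrt{2\ln N/(n\delta)}$, and (6) to $W$ with $k=\log N$. Except with probability $2/N$,

$$-\log P(\mathsf L\mid W)\ge(1-\gamma)(n+K)h-K-\log N\ge(1-h)(hN-K)-O(\sqrt{N\ln N}).$$

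For large $c$, this gives

$$\Pr[P(\mathsf L\mid W)>2^{-3rm}]\le2/N. \tag{16}$$

Condition on $W$. Let $\mu$ be the law of $\mathsf L$ with all atoms larger than $2^{-3rm}$ removed. For nonzero $\sigma\in\mathbb F_2^d$, define

$$F_\sigma(u,v)=\sum_{\mathsf L}\mu(\mathsf L)(-1)^{\sum_i\sigma_iu^{\mathsf T}\mathsf Lv_i},\qquad \pi_u(y)=(\mu\times\mu)\{(\mathsf L+\mathsf L')^{\mathsf T}u=y\}.$$

The measure $\pi_u$ has total mass at most one, and Cauchy–Schwarz gives $\pi_u(y)\le\pi_u(0)$. The map $y\mapsto(\sigma_1y,\dots,\sigma_dy)$ is injective.

Given $u$, Lemma A3 applies to $v$. The right side of (15) is at most $e$, since $(1-2\delta)^p\le1/N$ and $dm\le N$. Hölder's inequality now gives

$$E[F_\sigma^2\mid u]=\sum_y\pi_u(y)\,E\big[(-1)^{\sum_i\sigma_i\,y\cdot v_i}\mid u\big]\le\big(e\,\pi_u(0)\big)^{1/p}.$$

At most $2^{2rm}$ matrices have rank at most $r$. Pairs with $\operatorname{rank}(\mathsf L+\mathsf L')\le r$ therefore have $(\mu\times\mu)$-mass at most $2^{-rm}$. For any other pair, Lemma A3 bounds $\Pr[(\mathsf L+\mathsf L')^{\mathsf T}u=0]$ by $(1-\delta)^r$. Hence $E\pi_u(0)\le2e^{-\delta r}$, and Jensen's inequality yields

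$$EF_\sigma^2\le\big(2e^{1-\delta r}\big)^{1/p}\le N^{-3}.$$

For fixed $u$ and $v$, compare the image of $\mu$ under $\mathsf L\mapsto(U_1,\dots,U_d)$ with the uniform measure of the same mass. By Parseval's identity, their $\ell_1$ distance is at most $(\sum_{\sigma\ne0}F_\sigma^2)^{1/2}$. Its mean is at most $(2^dN^{-3})^{1/2}\le\sqrt2/N$.

Together with (16), this shows that the pair $(U,X_{n+1}^{N+1})$ is within total variation $3/N$ of a pair in which $U$ is uniform and independent of $X_{n+1}^{N+1}$.

With such a $U$, step 4 selects each letter with probability within $2^{-d}\le1/N$ of its probability under $q$. The two prediction errors thus differ by at most $4/N$. ∎

### Proof of Corollary 1

Let $\mathcal G$ be a finite family of predictors, each reading $o(N)$ letters, with $\ln|\mathcal G|=o(N)$. On every sequence of $T$ rounds, exponential weighting makes in expectation at most $\sqrt{(T/2)\ln|\mathcal G|}$ more errors than the best member of $\mathcal G$ [18, Theorem 2.2].

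Take $T=\lfloor hN/2\rfloor$. Start this procedure $j$ rounds before the present, with $j$ uniform on $\{0,\dots,T-1\}$. By stationarity, its present error equals its average error over $T$ rounds. It reads at most $\lfloor hN\rfloor$ letters. Theorem 2 thus gives a deterministic predictor with error at most $\min_{g\in\mathcal G}e_P(g)+o(1)$.

For either benchmark,

$$\Pr[\text{the match has length at least }\ell]\le\hat NA^{-(1-\gamma)\ell h}+e^{-\gamma^2\ell\delta/2}. \tag{17}$$

To see this, condition on $X_1^{N-\ell}$, and also on $Y$ in the independent case. Each possible position of the match permits just one value of the last $\ell$ letters, even for an overlapping match. Then apply (5).

For $P^{\rm ind}$, take $\gamma=1/2$ and $\ell=\lceil4\log N/h\rceil$. A member of $\mathcal G$ consists of a word $y\in\mathbf A^{\hat N}$ and a guess for each of the at most $A\hat N\ell$ contexts arising from matches in $y$ shorter than $\ell$. Thus $\ln|\mathcal G|=O(\hat N\log N)=o(N)$.

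For $P^{\rm own}$, choose $\gamma\in(0,1)$ with $(1-\gamma)^2h>h-\varepsilon$, and take $\ell=\lfloor(1-\gamma)\log N\rfloor$. A member of $\mathcal G$ assigns a guess to each matched word shorter than $\ell$. Thus $\ln|\mathcal G|=O(N^{1-\gamma})$.

In both families, longer matches receive the guess $0$. In both cases (17) tends to zero, so the best member of $\mathcal G$ has error at most the benchmark plus $o(1)$.

The last assertion of the corollary follows from (3), since both benchmarks are at most $1-1/A$. ∎

## Concluding Remarks

Prediction can also mean assigning probabilities to the next letter under logarithmic loss, as at the end of [1] and in the mixing-free bounds of [7]. That problem has no threshold of the present kind. The loss is convex, so averaging a randomized assignment gives a deterministic one that is at least as good. The threshold arises because a guess commits to a single letter.

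Three matters are not settled here. Theorem 1 does not cover the boundary regime in which $N\delta$ stays between positive constants. Above the critical order, parts 2 and 3 bound $\Delta$ but do not determine its limit. Finally, when $\delta\to0$ and $N\delta\to\infty$, our predictor comes from Lemma 1 and is not explicit.
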